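# EQUAL MAGNITUDES UNDER IDEAL FRAMES: A SHORT PROOF FROM ARCHIMEDES' HAT-BOX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The design theorem of ephemeral spherical modulation concerns watermark blocks sent through independent Haar frames and a channel that cannot see those frames. Its central claim is that, at width $k\ge5$ and a fixed acute recovery angle, equal magnitudes minimize expected sign errors among profiles whose coordinates each hold at most a quarter of the energy. The original proof differentiates a spherical error function twice. We prove the whole theorem, and the angular law beneath it, with no differentiation and no formula for a spherical density. Archimedes' hat-box theorem reduces the claim to a bound on one sum that does not involve the angle, and one algebraic identity gives that bound. Under the same assumptions, the argument raises the permitted energy share from $1/4$ to $(1-2/k)^2$, about $0.969$ at $k=128$.

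> *"It is an error to believe that rigor in the proof is the enemy of simplicity."* (David Hilbert, *Mathematical Problems*, 1902)

## 1 INTRODUCTION

A diffusion watermark can store bits as the signs of a vector, rotate that vector by a secret frame, and use the result as initial noise. The signs are dictated by the message, but the magnitudes are free. Enlarging one coordinate protects its sign and leaves less energy for the others.

Anonymous (2026), hereafter [ESM], resolve this trade-off for ideal frames in their main result, Theorem 4 ("Design on the fiber"). Its difficult part is the optimality of equal magnitudes. They obtain it by showing that a coordinate's error probability is convex in its energy share on $[0,1/4]$, for every $k\ge5$ and every acute angle. Width, angle and energy share are carried together through a second-derivative calculation.

*Does the comparison need the shape of the error curve?* Very little of it. Given one auxiliary radius, the noise on a coordinate is uniform on an interval. The coordinate's advantage over a fair coin is then $\min\{1,\lambda y_j\}$. Here $y_j$ is a margin that equals $1$ for equal magnitudes, and $\lambda$ does not depend on the profile. Once we know that $\sum_j y_j\le k$, the comparison is

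$$\sum_j\min\{1,\lambda y_j\}\ \le\ \min\Big\{k,\ \lambda\sum_j y_j\Big\}\ \le\ k\min\{1,\lambda\}.$$

**Contributions.**

1. **A short, complete proof.** We prove Theorems 3 and 4 of [ESM] directly from its two assumptions, ideal frames and a frame-blind channel. No result of that paper is used.
2. **A wider range from the same lines.** For $k\ge5$, the proof covers every profile with energy shares at most $(1-2/k)^2$. The share cannot be raised above $1-1/k$ if the conclusion is to hold at all acute angles.
3. **A numerical observation proved.** For $k\ge5$ and every acute angle $\psi$, the sign-error probability of equal magnitudes is at most $\psi/\pi$. In [ESM] this is checked numerically at $k=128$ and proved up to a factor slightly above one.

## 2 Related work

**Watermarks behind secret rotations.** The model and the design theorem are due to [ESM], whose proof is the only earlier one we know. That work builds on Gaussian Shading (Yang et al., 2024) and Spherical Watermark (Hu et al., 2026). Secret Haar rotations are also used against removal attacks, to make a perturbation behave like isotropic noise; see Lee & Chang (2026, Section 2.4).

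Several of our steps keep ideas from [ESM]. Proposition 1 is the decoded-block part of its fiber principle and rests on the same stabilizer invariance. The symmetrization identity and the moment calculation are its arguments. The independence of the half-normal profile from the channel pair appears in its Appendix C.1, and the comparison of chi-square averages in its Corollary 5.

**Equalization and convexity.** Proving that an error curve is convex and applying Jensen's inequality is the usual route to equal allocation in communications (Lin & Phoong, 2003; Loyka et al., 2009). We use two other classical devices. The first is a scale mixture of uniform laws, as in Khinchine's representation of unimodal distributions (Dharmadhikari & Joag-Dev, 1988). We obtain it from the hat-box theorem, which Tang & Tkocz (2026) also use in their short proof of Ball's slicing inequality. The second is the tangent-line method for inequalities (see Lepes, 2014). The rate $\psi/\pi$ is that of random-hyperplane rounding (Goemans & Williamson, 1995). Our contribution is to apply these devices so that the angle drops out of the optimization.

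## 3 Signs sent through ideal frames

### 3.1 Blocks, profiles and angles

A *code* turns a message, possibly at random, into blocks $x_b=r_b\,S_b\odot\alpha_b\in\mathbb R^k$ for $b=1,\dots,N$. Here $r_b>0$ is a radius and $S_b\in\{-1,1\}^k$ holds the payload signs. The *profile* $\alpha_b$ is a unit vector with nonnegative entries, and *equal magnitudes* means $\alpha_b=\mathbf 1/\sqrt k$.

Each block has its own frame $C_b\in O(k)$. The sender transmits $X_b=C_bx_b$, and the decoder receives $Y=\Phi(X,\varepsilon)$. The measurable map $\Phi$ is arbitrary and may mix blocks. The assumptions are those of [ESM].

**(A1) Ideal frames.** The $C_b$ are independent Haar matrices, drawn independently of the message and the code's randomness.

**(A2) Frame-blind channel.** The variable $\varepsilon$ is independent of the triple formed by the message, the code's randomness and the frames.

Write

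$$u_b=X_b/r_b,\qquad a_b=u_b^\top Y_b,\qquad h_b=\|Y_b-a_bu_b\|,\qquad Z_b=\operatorname{diag}(S_b)\,C_b^\top Y_b .$$

When $Y_b\ne0$, the *recovered angle* $\psi_b\in[0,\pi]$ is the polar angle of $(a_b,h_b)$. We call $Z_b$ the *aligned block*. Coordinate $j$ has a *sign error* when $Z_{bj}<0$. Ties have probability zero wherever we compute an error probability.

### 3.2 The half-normal codes

Let $G$ be standard Gaussian and $x=S\odot|G|$. *Half-normal modulation* (HN) sends $Mx$ and reads $MY$, where $M$ is a diagonal matrix of independent uniform signs that takes the place of the frames. *Rotated HN* sends the same $x$ through the frames $C_b$.

## 4 What the margins decide

### 4.1 Redrawing the frame

A rotation about the codeword changes the decoder's view and leaves the transmitted latent alone. We may therefore draw such a rotation after the channel has acted.

**Proposition 1 (Aligned blocks).** *Under (A1)–(A2), given $(x,X,Y)$, the aligned blocks are independent and*

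$$Z_b\overset d=a_b\alpha_b+h_bV_b,$$

*where $V_b$ is uniform on the unit sphere of $\alpha_b^\perp$. For $k=1$ we have $h_b=0$ and set $V_b=0$.*

### 4.2 The error of one coordinate

Let $F_d$ denote the distribution function of the first coordinate of a uniform unit vector in $\mathbb R^d$.

**Theorem 2 (Angular law; Theorem 3 of [ESM]).** *Assume (A1)–(A2) and $k\ge3$, and condition on $(x,X,Y)$. If $h_b>0$ and $\alpha_{bj}<1$, the probability of a sign error at coordinate $j$ of block $b$ is*

$$p_{bj}=F_{k-1}\Bigg(-\cot\psi_b\,\frac{\alpha_{bj}}{\sqrt{1-\alpha_{bj}^2}}\Bigg).$$

*Different blocks err independently, so a bit copied into different blocks has a Poisson-binomial error count. For equal magnitudes, $p_{bj}=F_{k-1}(-\cot\psi_b/\sqrt{k-1})$, and $Z_b\overset d=(a_b/\sqrt k)\mathbf 1+h_bW_b$ with $W_b$ a uniform unit vector in $\mathbf 1^\perp$.*

### 4.3 The design theorem

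By Proposition 1, the conditional expected number of sign errors in a block depends only on its profile and on $(a_b,h_b)$. Profiles are compared at the same $(a_b,h_b)$.

**Theorem 3 (Design; Theorem 4 of [ESM], with a wider range in part (c)).** *Assume (A1)–(A2).*

*(a)* Symmetrization. *Let $O$ be block diagonal with independent Haar blocks, independent of everything else. The decoded bits of rotated HN under $\Phi$ have the same joint law as those of HN under $X\mapsto O^\top\Phi(OX,\varepsilon)$. Given $(X,Y)$ with $Y_b\neq0$, every coordinate of block $b$ of rotated HN has sign-error probability $\psi_b/\pi$.*

*(b)* Coherent gain. *Given $(x,X,Y)$, the mean of $Z_b$ is $a_b\alpha_b$ and the trace of its covariance is $h_b^2$. When $a_b>0$, the average entry of this mean is at most $a_b/\sqrt k$, with equality if and only if the magnitudes are equal.*

*(c)* Equal margins. *Let $k\ge5$ and $h_b>0$. Among profiles with $\max_j\alpha_{bj}\le1-2/k$, equal magnitudes minimize the conditional expected number of sign errors when $a_b>0$, and maximize it when $a_b<0$. Some restriction on the profile is necessary: for all sufficiently small $a_b/h_b>0$, a one-hot profile has strictly fewer expected errors than equal magnitudes.*

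The original statement assumes $\max_j\alpha_{bj}\le1/2$. Since $1-2/k\ge3/5$, part (c) contains it. Appendix A gives all three proofs.

The same method yields two further facts, proved in Appendix B. Neither is needed for Theorem 3.

**Corollary 4.** *Let $k\ge5$.*

*(i) For every $\psi\in(0,\pi/2)$, we have $F_{k-1}(-\cot\psi/\sqrt{k-1})\le\psi/\pi$.*

*(ii) Under (A1)–(A2), if $1-1/k<v<1$, the profile $(\sqrt v,\sqrt{1-v},0,\dots,0)$ has strictly fewer expected errors than equal magnitudes for all sufficiently small $a_b/h_b>0$.*

## 5 Comparison with the original proof

The main saving is in part (c), as Table 1 shows. Our proofs of parts (a) and (b) are comparable in length to the originals, which were already short.

Table 1: **What each proof uses.**

| Step | [ESM], Appendix B | This paper |
|---|---|---|
| Aligned block | Conditional law of the frame on a coset, then its image | One fresh rotation |
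| Noise on a coordinate | Explicit density of $F_{k-1}$ | Uniform on an interval, given a radius |
| Key inequality | Second derivative of a composite function, sign of a polynomial in energy, width and angle, then Jensen | One identity, free of the angle |
| End of the noise's support | Separate check of one-sided derivatives | No separate case |
| Energy share covered | $1/4$ | $(1-2/k)^2$ |

The original calculation can be tidied with the composition rule for convex functions. The map $t\mapsto F_{k-1}(-t)$ is convex and nonincreasing for $t\ge0$, and $v\mapsto\sqrt{v/(1-v)}$ is concave on $[0,1/4]$. That route still has to verify the curvature of two functions, and it stops at the inflection point $1/4$. The identity used here needs only expansion and remains effective beyond that point.

## 6 Discussion and conclusion

Under ideal frames and for $k\ge5$, a single inequality, $\sum_jy_j\le k$, certifies that a profile cannot beat equal magnitudes at any acute angle. The quarter-energy threshold came from the method of proof. The best threshold valid at all acute angles lies between $(1-2/k)^2$ and $1-1/k$.

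**Limitations.** As in [ESM], the frames are exactly Haar, and the comparison concerns expected raw sign errors. It says nothing about finite keys or optimal complete-message recovery. The convexity established in [ESM] can also order two unequal profiles by majorization. That is not part of its theorem, and we do not reprove it.

## A Proofs for the design theorem

We use three classical facts.

- A Haar orthogonal matrix remains Haar when multiplied by an independent orthogonal matrix, and it sends any fixed unit vector to a uniform one.
- A rotation-invariant random vector that is almost surely nonzero has a uniform direction, independent of its length.
- **Archimedes' hat-box theorem.** A coordinate of a uniform unit vector in $\mathbb R^3$ is uniform on $[-1,1]$ (see Akopyan et al., 2020, Lemma 1).

### A.1 Proof of Proposition 1

*Proof.* Condition on the message and the code's randomness, and put $D_b=C_b\operatorname{diag}(S_b)$. These are independent Haar matrices, independent of $\varepsilon$, with $u_b=D_b\alpha_b$ and $Z_b=D_b^\top Y_b$. Hence

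$$Z_b=a_b\alpha_b+w_b,\qquad w_b\perp\alpha_b,\qquad \|w_b\|=h_b .$$

Draw fresh independent Haar elements $T_b$ of the orthogonal groups of $\alpha_b^\perp$, extended by $T_b\alpha_b=\alpha_b$. Replacing each $D_b$ by $D_bT_b$ preserves the law of $(D,\varepsilon)$, and therefore the law of $(X,Y,Z)$. The replacement leaves $X$ and $Y$ unchanged and turns $Z_b$ into $a_b\alpha_b+T_b^\top w_b$.

Given $(D,\varepsilon)$, the vectors $T_b^\top w_b$ are independent and uniform on the spheres of radius $h_b$ in $\alpha_b^\perp$. The resulting law of the aligned blocks depends only on $(x,X,Y)$, so it is also their conditional law given $(x,X,Y)$. □

### A.2 Proof of Theorem 2

From here on we omit the index $b$ when treating a single block.

*Proof.* The projection of the $j$th basis vector onto $\alpha^\perp$ has length $\sqrt{1-\alpha_j^2}$. For every $k\ge2$, Proposition 1 therefore gives, conditionally on $(x,X,Y)$,

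$$Z_j\overset d=a\,\alpha_j+h\sqrt{1-\alpha_j^2}\;\tau,\qquad \tau\sim F_{k-1}.\tag{1}$$

For $k\ge3$ the variable $\tau$ has no atoms, and solving $Z_j<0$ for $\tau$ gives the formula. The remaining assertions are the independence in Proposition 1 and the case $\alpha=\mathbf 1/\sqrt k$. □

### A.3 Proof of Theorem 3

*Proof.* **(a)** Under the averaged channel, HN reads

$$MO^\top\Phi(OMx,\varepsilon)=C^\top\Phi(Cx,\varepsilon),\qquad C=OM.$$

The matrix $C$ has independent Haar blocks and is independent of $(S,G,\varepsilon)$. So this is the output of rotated HN.

In rotated HN, the directions $u_b$ are independent and uniform given $(S,G,\varepsilon)$. The profiles $|G_b|/\|G_b\|$ are independent of the radii $\|G_b\|$. Thus the profiles are independent of $(r,u,\varepsilon)$, and hence of $(X,Y)$.

For $k\ge2$, we may therefore average (1) over the profile by taking a fresh $g\sim N(0,I_k)$ and the independent variables $\alpha_j=|g_1|/\|g\|$ and $\tau=g_2/\|(g_2,\dots,g_k)\|$. Given $(X,Y)$, this yields

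$$Z_j\overset d=\big(a|g_1|+hg_2\big)/\|g\|.\tag{2}$$

The polar angle $\theta$ of $(|g_1|,g_2)$ is uniform on $(-\pi/2,\pi/2)$. The right side of (2) has the sign of $\cos(\psi-\theta)$, so it is negative exactly when $\theta<\psi-\pi/2$. This has probability $\psi/\pi$. For $k=1$ we have $Z=a$ and $\psi\in\{0,\pi\}$, and the claim is immediate.

**(b)** By Proposition 1, $Z-a\alpha$ has mean zero and length $h$. Cauchy–Schwarz gives $\sum_j\alpha_j\le\sqrt k$, with equality if and only if all entries agree.

**(c)** Let $a\ne0$, and let $e(\alpha)$ be the conditional expected number of sign errors. Define the margins

$$y_j=\sqrt{k-1}\,\frac{\alpha_j}{\sqrt{1-\alpha_j^2}}\in[0,\infty].$$

They increase with $\alpha_j$. The value $\alpha_j=1/\sqrt k$ gives $y_j=1$, and $\alpha_j=1-2/k$ gives $y_j=(k-2)/2$.

*The noise is a scaled uniform variable.* The first three coordinates of a uniform unit vector in $\mathbb R^{k-1}$ form a rotation-invariant vector, of length $\rho>0$ say. By the hat-box theorem, $\tau=\rho\xi$ with $\xi$ uniform on $[-1,1]$ and independent of $\rho$. Put $\lambda=|a|/(h\rho\sqrt{k-1})$. The right side of (1) is negative exactly when $\xi<-\operatorname{sign}(a)\lambda y_j$, including when $y_j=\infty$. So the error probabilities $p_j$ satisfy

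$$1-2p_j=\operatorname{sign}(a)\,\mathbb E\min\{1,\lambda y_j\},\qquad k-2e(\alpha)=\operatorname{sign}(a)\,\mathbb E\sum_j\min\{1,\lambda y_j\}.\tag{3}$$

*The margins sum to at most $k$.* Suppose $\max_j\alpha_j\le1-2/k$, so that $2y_j\le k-2$. Since $\alpha_j^2=y_j^2/(k-1+y_j^2)$,

$$\frac{k\,(k\alpha_j^2-1)}{k-1}-2(y_j-1)=\frac{k\,(y_j^2-1)}{k-1+y_j^2}-2(y_j-1)=\frac{(y_j-1)^2\,(k-2-2y_j)}{k-1+y_j^2}\ \ge\ 0 .$$

Sum over $j$. Because $\sum_j(k\alpha_j^2-1)=0$, we get $\sum_jy_j\le k$.

*Conclusion.* For every value of $\lambda$,

$$\sum_j\min\{1,\lambda y_j\}\le\min\Big\{k,\ \lambda\sum_jy_j\Big\}\le k\min\{1,\lambda\},$$

with equality for equal magnitudes. By (3), they minimize $e$ when $a>0$ and maximize it when $a<0$.

Finally, let $a>0$. By (3), $k-2e$ equals $1$ for a one-hot profile. For equal magnitudes it equals $k\,\mathbb E\min\{1,\lambda\}$, which tends to $0$ as $a/h\to0^+$ by bounded convergence. So the one-hot profile eventually has fewer expected errors. □

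## B Proof of Corollary 4

*Proof.* **(i)** Let $Q_n=(g_2^2+\dots+g_{n+1}^2)/n$. The margin of a half-normal coordinate is $y=|g_1|\,Q_{k-1}^{-1/2}$. Exchangeability gives $Q_{k-1}=\mathbb E[Q_4\mid Q_{k-1}]$, so Jensen's inequality yields

$$\mathbb E\,Q_{k-1}^{-1/2}\le\mathbb E\,Q_4^{-1/2}=\frac{2\int_0^\infty s^2e^{-s^2/2}\,ds}{\int_0^\infty s^3e^{-s^2/2}\,ds}=\sqrt{\pi/2}.$$

Since $\mathbb E|g_1|=\sqrt{2/\pi}$, we have $\mathbb Ey\le1$. Take $a/h=\cot\psi$ and average the first formula in (3) over $y$, drawn independently of $\lambda$. By (2), the averaged error probability is $\psi/\pi$. Therefore

$$1-\frac{2\psi}{\pi}=\mathbb E\min\{1,\lambda y\}\le\mathbb E\min\{1,\lambda\,\mathbb Ey\}\le\mathbb E\min\{1,\lambda\}=1-2F_{k-1}\Big(-\frac{\cot\psi}{\sqrt{k-1}}\Big).$$

**(ii)** Since $\rho^2\sim\mathrm{Beta}(3/2,(k-4)/2)$, the mean $\mathbb E\rho^{-1}$ is finite and positive. By (3) and dominated convergence, a profile with finite margins satisfies

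$$\lim_{a/h\to0^+}\frac{k-2e(\alpha)}{a/h}=\frac{\mathbb E\rho^{-1}}{\sqrt{k-1}}\sum_jy_j .$$

The stated profile has $\sum_jy_j=\sqrt{(k-1)/(v(1-v))}>k$, because $v(1-v)<(k-1)/k^2$. Equal magnitudes have $\sum_jy_j=k$, and the claim follows. □
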